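\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Critical Points and Network Dynamics]{Critical Points and Network Dynamics of the Random Gaussian Graphical Model on Periodic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60K35, 82B20, 60J22.}

\begin{abstract}
Cai introduced a joint distribution for the edges and the Gaussian node attributes of a network, together with a process that redraws the two in turn. We study this model on $\Z^d$-periodic graphs in any dimension and prove that three properties of its parameters are equivalent: the influence of the boundary decays exponentially; the infinite-volume edge distribution is unique and its susceptibility is finite and continuous; the attribute update contracts relative entropy by a fixed factor on all large tori. These properties hold outside a closed set of interaction strengths of Lebesgue measure zero. For almost every interaction strength, however large, the process on the torus of side $N$ therefore mixes in $O(\log N)$ steps. The susceptibility criterion is proved for all strictly increasing families of translation invariant attractive binary models with exponentially decaying interactions. It requires neither a Markov property nor a cluster representation.
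\end{abstract}

\maketitle

\section{Introduction}

A network often carries a variable at each node, and these variables both shape the edges and respond to them. Cai \cite{Cai} proposed the random Gaussian graphical model to describe this feedback. It is the stationary law of a process in which edges and attributes are redrawn in turn. Its edge marginal resembles the random-cluster model, with a determinant in place of the cluster weight. Cai proved that this marginal has the FKG property and deduced that it converges along increasing sequences of graphs. This leaves two questions which matter for any use of the model on a large network. How fast does a finite network approach its limit, and how fast does the process approach its equilibrium?

Beyond weak interaction these are questions about phase transitions. The classical consequence of the FKG property is that the limit is unique for all but countably many parameters (\cite{LML}). Buchholz \cite{Buchholz} proved this for the closely related massless model of Biskup and Koteck\'y (\cite{BK}). Such arguments give no rate. Exponential decay usually comes from additional structure, such as Simon's inequality (\cite{Simon}), random currents (\cite{DGR}) or a subcritical cluster representation (\cite{DRT,PV}); see \cite{GKPPS} for a recent account. We know of no such structure for Cai's model, whose edges have a many-body interaction of infinite range. Results on dynamics, in turn, take spatial mixing as a hypothesis. Martinelli and Olivieri \cite{MO} treat attractive single-site dynamics of finite range under weak spatial mixing. Blanca et al.\ \cite{BCPSV} treat the Swendsen--Wang dynamics, the nearest analogue of Cai's process, under strong spatial mixing.

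In this paper we answer both questions on periodic graphs, outside a closed null set of parameters, and we characterize that set (Section 2). Call a parameter critical if the influence of the boundary fails to decay exponentially. We show that a parameter is critical exactly when the limit is not unique there, or the susceptibility is infinite or discontinuous there. This holds for every strictly increasing family of translation invariant attractive binary models with exponentially decaying interactions. Such a family cannot have a transition so mild that it leaves the state unique and the susceptibility finite and continuous. For Cai's model we show further that the noncritical parameters are exactly those at which the attribute update contracts relative entropy uniformly on tori. At these parameters the process mixes in logarithmic time.

The main step is an analogue of Simon's inequality (Section 4). We raise the parameter and the boundary condition of a box alternately, and follow the edges that change because of the boundary. We construct a coupling in which this set can be found by reading few edges of the lowest configuration, and also by reading few edges of the highest one (Section 3). By the OSSS inequality (\cite{OSSS,DRT,Hutchcroft}) the set is then nearly uncorrelated with both configurations. Since they disagree on it, it must be sparse. The coupling builds on the disagreement percolation of van den Berg and Maes \cite{BM}. The Markov property is replaced by a rejection step similar to the filters used in perfect sampling (\cite{FGY}). For the dynamics (Section 5) we derive a logarithmic Sobolev inequality for the edges from weak spatial mixing, transfer it to the attributes, and use the fact that Gaussian noise then contracts entropy (\cite{CCSW}).

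\section{The Model and Its Critical Points}

Let $G=(V,E)$ be a simple graph of bounded degree and let $\alpha,\beta>0$. For an edge $u=(i,j)$ put $b_u=e_i-e_j$, and for $a\in\{0,1\}^E$ put
\[
L(a)=\sum_{u\in E}a_ub_ub_u^T,\qquad \Sigma(a)=(\alpha I+\beta L(a))^{-1}.
\]
We have $0\le L(a)\le\theta I$, where $\theta$ is twice the maximal degree. For finite $G$, Cai's model is the law of a pair $(A,X)$ with density proportional to $\exp\{-\frac12x^T\Sigma(a)^{-1}x\}$. Its marginals are denoted by $\mu_A$ and $\mu_X$, and $\mu_A(a)\propto|\Sigma(a)|^{1/2}$ depends only on $t=\alpha/\beta$. Given $X$ the edges are independent, and $u$ is present with odds $\exp\{-\beta(b_u^TX)^2/2\}$. The \emph{network process} starts from any $A^{(0)}$, draws $X^{(k)}\sim N(0,\Sigma(A^{(k)}))$, and then draws $A^{(k+1)}$ from its conditional law given $X^{(k)}$.

We call $G$ \emph{periodic} if it has an edge and $\Z^d$ acts freely on it by automorphisms, with finitely many orbits. Then $E=\Z^d\times E_0$ for a finite set $E_0$. We write $|u|$ and $|u-v|$ for the maximum norm in the $\Z^d$ coordinate, and set $B_r=\{v:|v|\le r\}$ and $B_r(u)=\{v:|u-v|\le r\}$. The torus $G_N$ is the quotient of $G$ by $N\Z^d$, for large $N$.

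Much of our argument applies to general models on $\Z^d\times E_0$, whose elements we still call edges. Suppose that for each $t$ in an open interval, each finite $\Lambda\subset E$ and each $\xi\in\{0,1\}^E$, we have a positive distribution $\mu^\xi_{\Lambda,t}$ on the configurations equal to $\xi$ off $\Lambda$. Write $a^{u,0}$ and $a^{u,1}$ for $a$ with $a_u$ set to $0$ and $1$. We speak of an \emph{attractive family} if
\[
\mu^\xi_{\Lambda,t}(a^{u,1})/\mu^\xi_{\Lambda,t}(a^{u,0})=e^{h_t(u,a)},\qquad u\in\Lambda,
\]
for a translation invariant function $h_t$ such that
\begin{itemize}
\item[(A1)] $h_t(u,a)$ is increasing in $a$;
\item[(A2)] $|h_t(u,a)-h_t(u,a')|\le Ce^{-cr}$ if $a=a'$ on $B_r(u)$;
\item[(A3)] $c(t-s)\le h_t(u,a)-h_s(u,a)\le C(t-s)$ for $s<t$.
\end{itemize}
The positive constants are required to be uniform on compact parameter intervals, and we always work in such an interval. In particular $h_t$ is bounded. Below, $c$ and $C$ may change from line to line.

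\begin{lem}\label{lem:model}
On a periodic graph, the distributions
\[
\mu^\xi_{\Lambda,t}(a)\propto\det\big[(tI+L(a))(tI+L(\xi))^{-1}\big]^{-1/2},\qquad t>0,
\]
form an attractive family, and $\mu^0_{\Lambda,t}$ is the marginal $\mu_A$ for the graph with edge set $\Lambda$.
\end{lem}

\begin{proof}
The determinant is that of a finite rank perturbation of the identity, and the last assertion is immediate. As in \cite{Cai}, the rank one determinant formula gives
\[
h_t(u,a)=-\tfrac12\log(1+R_t),\qquad R_t=b_u^T(tI+L(a^{u,0}))^{-1}b_u.
\]
Inversion reverses the order of positive operators, which proves (A1). In the series
\begin{equation}\label{eq:series}
(tI+L(a))^{-1}=\sum_{k\ge0}(t+\theta)^{-k-1}(\theta I-L(a))^k
\end{equation}
the norms of the terms decay geometrically. The contribution of the $k$th term to $R_t$ depends only on edges within graph distance $k$ of $u$. This proves (A2). Finally $0\le R_t\le2/t$ and $2/(t+\theta)^2\le-\partial_tR_t\le2/t^2$, which proves (A3).
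\end{proof}

We recall some standard consequences of these assumptions (\cite{GHM,Grimmett}). The distributions $\mu^\xi_{\Lambda,t}$ are consistent under conditioning, satisfy the FKG lattice condition, and increase stochastically in $\xi$ and $t$. As $\Lambda\uparrow E$, $\mu^0_{\Lambda,t}$ increases to a limit $\nu_t$ and $\mu^1_{\Lambda,t}$ decreases to a limit $\bar\nu_t$. These are the smallest and largest Gibbs measures. They are translation invariant, and their finite marginals satisfy the lattice condition. In Cai's model $\nu_t$ is the limit constructed in \cite{Cai}.

Write $\Cov_t$ for covariance under $\nu_t$, and $g_t(u,v)=\Cov_t(a_u,a_v)\ge0$. The \emph{susceptibility} and the \emph{boundary influence} are
\[
\chi(t)=\sum_{u\in B_0}\sum_{v\in E}g_t(u,v),\qquad
\Delta_t(n)=\max_{u\in B_0}\big[\mu^1_{B_n,t}(a_u)-\mu^0_{B_n,t}(a_u)\big].
\]
We call $t$ \emph{regular} if $\Delta_t(n)$ decays exponentially in $n$, and \emph{critical} otherwise.

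\begin{thm}\label{thm:general}
In any attractive family, in any dimension $d\ge1$, a parameter $t$ is regular if and only if $\nu_t=\bar\nu_t$ and $\chi$ is finite and continuous at $t$. The critical parameters form a relatively closed set of Lebesgue measure zero.
\end{thm}

\begin{thm}\label{thm:cai}
For Cai's model on a periodic graph, with $t=\alpha/\beta$, the following are equivalent.
\begin{itemize}
\item[(a)] The parameter $t$ is regular.
\item[(b)] We have $\nu_t=\bar\nu_t$, and $\chi$ is finite and continuous at $t$.
\item[(c)] There is $\kappa<1$ such that, on every large torus $G_N$ and for every law $\pi$ of the edges,
\[
\KL\Big(\sum_a\pi(a)N(0,\Sigma(a))\,\Big\|\,\mu_X\Big)\le\kappa\,\KL(\pi\,\|\,\mu_A).
\]
\end{itemize}
These conditions hold on an open set of full measure in $(0,\infty)$. When they hold, the network process on $G_N$ is within total variation distance $CN^{d/2}\kappa^{k/2}$ of equilibrium after $k$ steps, from any initial edges. Here $C$ and $\kappa$ depend only on $G,\alpha,\beta$.
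\end{thm}

Regularity also gives a rate in Cai's limit theorem. If $\Lambda\supset B_{2n}$, monotone coupling shows that $\mu^0_{\Lambda,t}$ and $\nu_t$ are within total variation distance $2|B_n|\Delta_t(n)$ on $B_n$. By \eqref{eq:series}, the edges in $B_n$ determine any fixed entry of $\Sigma(a)$ up to an exponentially small error. Thus the joint law of finitely many edges and attributes converges exponentially fast.

We close this section with three facts for later use. First, the log odds of a configuration against the empty one is a sum of at most $|\Lambda|$ values of $h_t$. Hence $\mu^\xi_{\Lambda,t}$ is continuous in $t$ uniformly in $\xi$, and
\begin{equation}\label{eq:cut}
\|\mu^\xi_{B_n,t}-\mu^{\xi'}_{B_n,t}\|_{TV(B_n)}\le Cn^de^{-cr}\quad\text{if }\xi=\xi'\text{ on }B_{n+r}.
\end{equation}
Second, if $\nu_t=\bar\nu_t$, then $\Delta_t(n)\to0$. In that case $\nu_s\to\nu_t$ as $s\to t$, because $\nu_s$ lies between $\mu^0_{B_n,s}$ and $\mu^1_{B_n,s}$. Third, put
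\[
F^r_{u,t}(\xi)=\mu^\xi_{B_r(u),t}(a_u),\qquad \osc_vf=\sup_a|f(a^{v,1})-f(a^{v,0})|.
\]
Adding a boundary edge $v$ tilts the distribution by $e^{h_t(v,\cdot)}$, so (A2) gives
\begin{equation}\label{eq:osc}
\osc_vF^r_{u,t}\le\min\{\Delta_t(r),\,Ce^{-c(|u-v|-r)}\}.
\end{equation}

\section{Couplings of the Conditional Distributions}

In this section and the next we fix an attractive family. We first show that an increase of the parameter overcomes any boundary condition. The entropy inequality in the proof is the one behind transport proofs of the four functions theorem (\cite{GRST}); see also \cite{LY}.

\begin{lem}\label{lem:sprinkle}
For $s<t$ there are $c,C>0$ such that every increasing $f:\{0,1\}^{B_n}\to[0,1]$ satisfies
\[
\mu^1_{B_{2n},s}(f)\le\mu^0_{B_{2n},t}(f)+Ce^{-cn}.
\]
Consequently $\nu_t=\bar\nu_t$ for all but countably many $t$.
\end{lem}

\begin{proof}
Generate $a\sim\mu^1_{B_{2n},s}$ and $a'\sim\mu^0_{B_{2n},t}$ edge by edge, in order of decreasing $|u|$, with a common uniform variable at each edge. Let $D=\{u\in E:a_u>a'_u\}$, and let $m_j$ be the expected number of $u\in D$ with $|u|=j$.

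Fix $k\le2n$ and condition on both configurations off $B_k$. Let $\pi,\pi'$ be their conditional laws on $B_k$. If an edge is generated with probabilities $p,p'$, then given the past of both configurations it is present in $a\wedge a'$ with probability $p\wedge p'$, and in $a\vee a'$ with probability $p\vee p'$. Since conditioning reduces the Shannon entropy $\mathsf H$, the chain rule gives
\[
\mathsf H(a\wedge a')+\mathsf H(a\vee a')\ge\mathsf H(a)+\mathsf H(a').
\]
The left side is at most $-\E\log\pi(a\wedge a')-\E\log\pi'(a\vee a')$. Therefore
\[
\E\log\frac{\pi(a)}{\pi(a\wedge a')}\ge\E\log\frac{\pi'(a\vee a')}{\pi'(a')}.
\]
Expand both logarithms by adding the edges $u\in D\cap B_k$ one at a time. The configuration used on the left is below the one used on the right, except on $D\setminus B_k$. By (A1)--(A3), the term of $u$ on the right minus the term on the left is at least $c(t-s)-C\sum_{v\in D\setminus B_k}e^{-c|u-v|}$. Taking expectations gives
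\[
\sum_{j\le k}m_j\le C\sum_{j>k}e^{-c(j-k)}m_j,\qquad 0\le k\le2n.
\]
Multiply by $e^{-\gamma k}$, where $0<\gamma\le c/2$, and sum over $k$. The right side becomes at most $C'\sum_jm_je^{-\gamma j}$, with $C'$ independent of $\gamma$. Choose $\gamma$ and $\ell$ so that $\sum_{i=0}^\ell e^{-\gamma i}\ge2C'$. Then
\[
\sum_{j\le2n-\ell}m_je^{-\gamma j}\le\sum_{j>2n-\ell}m_je^{-\gamma j}\le Cn^{d-1}e^{-2\gamma n}.
\]
So $\E|D\cap B_n|\le Cn^{d-1}e^{-\gamma n}$, which proves the inequality.

Letting $n\to\infty$ shows that $\nu_t$ dominates $\bar\nu_s$ for $s<t$. At a continuity point of the increasing function $t\mapsto\sum_{u\in B_0}\nu_t(a_u)$, the ordered measures $\nu_t$ and $\bar\nu_t$ therefore have the same one-edge marginals, and so they coincide.
\end{proof}

An \emph{algorithm} acts on an input in $\{0,1\}^\Lambda$, with $\Lambda$ finite. At each step it reads an edge, draws a random symbol, or stops. Its rule depends only on its \emph{record}, the list of everything read and drawn so far, and it stops almost surely. A random record is an \emph{exploration} of a random configuration $a$ if its conditional law given $a$ is that of the record of some algorithm on input $a$.

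We use the two-function OSSS inequality for monotonic measures (\cite{DRT}; \cite[Theorem 2.2]{Hutchcroft}). The form below follows from the case of a deterministic algorithm and a $\{0,1\}$-valued $f$, by averaging over the random choices and the level sets of $f$.

\begin{lem}\label{lem:osss}
Let $a$ have a positive distribution on $\{0,1\}^\Lambda$ satisfying the FKG lattice condition. Let $Y\in\{0,1\}$ be determined by an exploration of $a$ which reads $v$ with probability $r(v)$. Then for every increasing $f$,
\[
|\Cov(f(a),Y)|\le\sum_vr(v)\Cov(f(a),a_v).
\]
\end{lem}

The next lemma is our substitute for the Markov property.

\begin{lem}\label{lem:pair}
There is a kernel $q(v,w)=Ce^{-c|v-w|}$ with the following property. Let $\xi\le\xi'$ differ at finitely many edges outside $\Lambda$. There is a coupling $a\le a'$ of $\mu^\xi_{\Lambda,t}$ and $\mu^{\xi'}_{\Lambda,t}$, with explorations $\mathcal P$ of $a$ and $\mathcal P'$ of $a'$, such that $\mathcal P$ determines $\mathcal P'$ and $\mathcal P'$ determines $D=\{w\in E:a_w\ne a'_w\}$. Each exploration reads $v$ with probability at most $\sum_wq(v,w)\Prob(w\in D)$.
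\end{lem}

\begin{proof}
We describe an algorithm with input $a\sim\mu^\xi_{\Lambda,t}$ and record $\mathcal P$. It \emph{exposes} edges, assigning a value $a'_v$ to each, and it performs \emph{tests}. The record $\mathcal P'$ lists only the exposed pairs $(a_v,a'_v)$ and the outcomes of the tests.

At any stage, let $\pi$ be the law of the unexposed part of $a$ given the current $\mathcal P'$. Let $\pi'$ be the law of the unexposed edges under $\mu^{\xi'}_{\Lambda,t}$ given the exposed values of $a'$. We maintain a set of \emph{active} edges and positive decreasing functions $\psi_w$ such that
\begin{equation}\label{eq:invariant}
\pi\propto\pi'\prod_{w\text{ active}}\psi_w.
\end{equation}
Initially the active edges are those where $\xi\ne\xi'$. Lowering them one at a time gives \eqref{eq:invariant}, each $\psi_w$ being $e^{-h_t(w,\cdot)}$ with its arguments outside $\Lambda$ fixed.

To expose $v$, put $p=\pi(a_v=1)$ and $p'=\pi'(a_v=1)$. The FKG inequality for $\pi'$ gives $p\le p'$. Read $a_v$. If $a_v=1$, set $a'_v=1$; otherwise set $a'_v=1$ with probability $(p'-p)/(1-p)$. Substitute the value $a_v$ into every $\psi_w$. If $a_v<a'_v$, make $v$ active with $\psi_v=e^{-h_t(v,\cdot)}$, the exposed and boundary arguments being fixed at their upper values. This preserves \eqref{eq:invariant}.

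To test an active edge $w$, put $\lambda=e^{-c/2}$, with $c$ as in (A2), and $m=(1-\lambda)\min\psi_w$. The test succeeds with probability $m/\psi_w(a)$. On success $w$ ceases to be active. On failure $\psi_w$ is replaced by $\psi_w-m$. By Bayes' formula both outcomes preserve \eqref{eq:invariant}.

The algorithm treats the active edges one at a time. For $i=0,1,\dots$ it exposes the remaining edges of $B_i(w)\cap\Lambda$ and tests $w$, until a test succeeds. A failure multiplies $\min\psi_w$ by $\lambda$ and leaves differences unchanged. So by (A2), after $i$ failures,
\[
|\psi_w(\eta)-\psi_w(\eta')|\le C_1\lambda^{-i}e^{-cr}\min\psi_w\quad\text{if }\eta=\eta'\text{ on }B_r(w).
\]
Taking $r=i$ shows that each test succeeds with probability at least $(1-\lambda)/(1+C_1)$, whatever the input. To perform the test, draw a uniform variable and read $a$ in $B_r(w)$ for $r=i,i+1,\dots$, until its comparison with $m/\psi_w(a)$ is decided. These additional edges are not exposed. The probability that radius $r\ge i$ is insufficient is at most $C_1\lambda^{-i}e^{-cr}\le C_1e^{-cr/2}$. Hence, conditionally on everything before $w$ is treated, its treatment reads $v$ with probability at most $q(v,w)$, for suitable constants. The edges treated are exactly those of $D$, each once. This gives the bound for $\mathcal P$.

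When no active edge remains we have $\pi=\pi'$, and we put $a'=a$ on the unexposed edges. Given the preceding part of $\mathcal P'$, each exposed $a'_v$ has the law prescribed by $\pi'$, and so does the final unexposed part of $a'$. Thus $a'\sim\mu^{\xi'}_{\Lambda,t}$. For the same reason, $(a',\mathcal P')$ has the law of the input and record of the following algorithm. It reads $a'_v$ at each exposure, multiplies it by a Bernoulli$(p/p')$ symbol to obtain $a_v$, and declares each test a success with probability $\pi(m/\psi_w)$. This algorithm reads only exposed edges.
\end{proof}

Consider now a chain $\pi_j=\mu^{\xi_j}_{\Lambda,s_j}$, $0\le j\le k$, with two kinds of steps. A \emph{parameter step} increases $s_j$ and keeps $\xi_j$. A \emph{boundary step} keeps $s_j$ and increases $\xi_j$ at finitely many edges outside $\Lambda$. The point of the next proposition is that parameter steps cause no additional reading.

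\begin{prop}\label{prop:chain}
There is a coupling $a^0\le\dots\le a^k$ of $\pi_0,\dots,\pi_k$ with the following property. The set $D\subset E$ of edges which change in a boundary step is determined by an exploration of $a^0$, and also by an exploration of $a^k$. Each of the two reads $v$ with probability at most $2\sum_wq(v,w)\Prob(w\in D)$.
\end{prop}

\begin{proof}
We prove a stronger statement by induction on $k$. Let $\mathcal T$ be any algorithm, reading $v$ with probability $r(v)$ under $\pi_0$. We claim that there are a monotone coupling and explorations $\mathcal R^-$ of $a^0$ and $\mathcal R^+$ of $a^k$ such that:
\begin{itemize}
\item $\mathcal R^-$ is obtained by running $\mathcal T$, with record $\mathcal R$, and then continuing;
\item each of $\mathcal R^\pm$ determines $(\mathcal R,D)$;
\item each reads $v$ with probability at most $r(v)+2\sum_wq(v,w)\Prob(w\in D)$.
\end{itemize}
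The proposition is the case in which $\mathcal T$ does nothing. For $k=0$ the claim is trivial.

For $k\ge1$ we will convert $\mathcal T$ into an algorithm $\mathcal T_1$ for $\pi_1$, and apply the claim to $\mathcal T_1$ and $\pi_1,\dots,\pi_k$. This gives $a^1,\dots,a^k$, an exploration $\mathcal R^+$ of $a^k$, and an exploration $\mathcal R_1^-$ of $a^1$ produced by $\mathcal T_1$ followed by a continuation $\mathcal C$. We will then construct $(a^0,\mathcal R^-)$ together with a copy of $(a^1,\mathcal R_1^-)$, so that $a^0\le a^1$ and $\mathcal R^-$ determines $\mathcal R_1^-$. The two constructions are joined by making them conditionally independent given $(a^1,\mathcal R_1^-)$.

Suppose the first step is a boundary step, and use Lemma \ref{lem:pair}, with disagreement set $D_1$. The algorithm $\mathcal T_1$ produces $\mathcal P'$ and then runs $\mathcal T$ on $a^1-1_{D_1}$. On input $a^0$ we run $\mathcal T$, then produce $\mathcal P$ with independent randomness, and then run $\mathcal C$ on $a^1=a^0+1_{D_1}$. The first two records determine the record of $\mathcal T_1$, and $(a^1,\mathcal R_1^-)$ has the required law. The exploration $\mathcal P'$ adds at most $\sum_wq(v,w)\Prob(w\in D_1)$ to $r(v)$, and $\mathcal P$ adds at most the same amount. As $D_1$ is disjoint from all later changes, the bound follows.

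Suppose the first step is a parameter step. Whenever a new edge $v$ is requested, we draw $a^0_v\le a^1_v$ with a common uniform variable. We use the conditional probabilities $p\le p'$ under $\pi_0$ and $\pi_1$, given the values drawn so far. At the end we draw the remaining edges in the same way. This procedure can be carried out with either configuration as input: read its value at $v$, and draw the other value from its conditional law. The algorithm $\mathcal T_1$ takes input $a^1$ and supplies the values $a^0_v$ to $\mathcal T$. It reads $v$ with probability $r(v)$. On input $a^0$ we run $\mathcal T$ and then $\mathcal C$, supplying the values $a^1_v$ to $\mathcal C$. The draws of $a^1_v$ do not affect $\mathcal T$, so they can be postponed until $\mathcal T$ stops. Again $(a^1,\mathcal R_1^-)$ has the required law, and $\mathcal R^-$ reads the same edges as $\mathcal R_1^-$.
\end{proof}

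\section{The Susceptibility and the Infinite-Volume Limit}

We start with two lemmas of a familiar kind; compare \cite{MO} and \cite[Proposition 2.1]{Hutchcroft}.

\begin{lem}\label{lem:finite}
If $\liminf_rr^d\Delta_t(r)=0$, then $\Delta_s(n)\le Ce^{-cn}$ uniformly for $s$ near $t$.
\end{lem}

\begin{proof}
Choose a large $r$ for which $|B_{2r}|\Delta_t(r)<1/4$. By \eqref{eq:osc} and continuity, for $s$ near $t$ we have $\osc_vF^r_{u,s}\le K(u,v)$, where $K$ is a fixed kernel with an exponential tail and row sums at most $1/2$. Choose $\gamma>0$ with $\sum_vK(u,v)e^{\gamma|u-v|}\le3/4$ for all $u$. Put $\delta(u)=\mu^1_{B_n,s}(a_u)-\mu^0_{B_n,s}(a_u)$. Conditioning outside $B_r(u)$ and coupling monotonically gives $\delta(u)\le\sum_vK(u,v)\delta(v)$ for $|u|\le n-r$. Hence $M=\sup_u\delta(u)e^{\gamma(n-r-|u|)}$ satisfies $M\le\max\{1,3M/4\}$, so that $M\le1$.
\end{proof}

\begin{lem}\label{lem:derivative}
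For an increasing $f$ depending on finitely many edges, and $t_0<t_1$,
\[
\nu_{t_1}(f)-\nu_{t_0}(f)\ge c\int_{t_0}^{t_1}\sum_v\Cov_t(f,a_v)\,dt.
\]
In particular $\chi$ is locally integrable.
\end{lem}

\begin{proof}
By (A3), $\log\mu^0_{\Lambda,t}(a)$ is Lipschitz in $t$, and its derivative minus $c\sum_{v\in\Lambda}a_v$ is increasing in $a$. The FKG inequality gives the assertion for $\mu^0_{\Lambda,t}$. Let $\Lambda\uparrow E$ and apply Fatou's lemma.
\end{proof}

We come to the main argument. From now on $\eps_n$ denotes a quantity bounded by $Ce^{-c\sqrt n}$, which may change from line to line.

\begin{prop}\label{prop:main}
Suppose $\nu_{t_*}=\bar\nu_{t_*}$ and $\chi(t_*)<\infty$. Suppose that for all $\gamma,\delta>0$ the set $\{t:\chi(t)\le\chi(t_*)+\gamma\}$ has positive measure in both $(t_*-\delta,t_*)$ and $(t_*,t_*+\delta)$. Then $t_*$ is regular.
\end{prop}

\begin{proof}
\emph{Step 1: a local function with small covariances.} Fix a compact neighborhood of $t_*$ and the corresponding kernel $q$. Let $\bar q$ bound its row sums, and put $\gamma=1/(20+32\bar q)$. Call $t$ \emph{good} if $|t-t_*|<\delta$ and $\chi(t)\le\chi(t_*)+\gamma$, where $\delta$ will be decreased finitely many times.

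Choose $r_0$ and then $r$ so that, at $t=t_*$,
\[
\sum_{u\in B_0}\sum_{v\in B_{r_0}}g_t(u,v)>\chi(t_*)-\gamma,\qquad|B_{r_0}|\Delta_t(r)<\gamma.
\]
Both inequalities persist for $|t-t_*|<\delta$ if $\delta$ is small. The function $F^r_{u,t}$ is the conditional expectation of $a_u$ given the edges outside $B_r(u)$. Conditional covariances are nonnegative, so $\Cov_t(F^r_{u,t},a_v)\le g_t(u,v)$. This covariance is also at most $\Delta_t(r)$. Use the second bound for $v\in B_{r_0}(u)$ and the first otherwise. For good $t$ we get $\sum_v\Cov_t(F^r_{u,t},a_v)\le3\gamma$.

For $\ell>r$ define the increasing function $f_u(a)=F^r_{u,t_*}(a1_{B_\ell(u)})$, and let
\[
\omega(u,v)=\sup_{|t-t_*|<\delta}\osc_v(F^r_{u,t}-f_u).
\]
By \eqref{eq:osc}, $\omega$ has an exponential tail uniformly in $\ell$ and $\delta$. It tends to zero pointwise as $\ell\to\infty$ and $\delta\to0$. We fix $\ell$ and decrease $\delta$ so that, for all $u$,
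\begin{equation}\label{eq:choice}
\sum_v\omega(u,v)\le\frac{\gamma}{\chi(t_*)+1},\qquad
\nu_{t_*+\delta}(f_u)-\nu_{t_*-\delta}(f_u)\le\frac{\gamma}{|B_\ell|}.
\end{equation}
The function $F^r_{u,t}-f_u+\sum_w\omega(u,w)a_w$ is increasing. Thus for good $t$,
\begin{equation}\label{eq:covbound}
0\le\Cov_t(f_u,a_v)\le\Cov_t(F^r_{u,t},a_v)+\sum_w\omega(u,w)g_t(w,v),
\end{equation}
and the sum over $v$ is at most $4\gamma$.

Given good parameters $t_-<t_*<t_+$, define the translation invariant kernels
\begin{gather*}
H(u,v)=\Cov_{t_-}(f_u,a_v)+\Cov_{t_+}(f_u,a_v),\\
K(u,w)=\omega(u,w)+\frac{\gamma}{|B_\ell|}1_{\{|u-w|\le\ell\}}+H(u,w)+2\sum_vH(u,v)q(v,w).
\end{gather*}
The row sums of $K$ are at most $(10+16\bar q)\gamma=1/2$. Put $\Gamma=\sum_{i\ge0}K^i$.

\emph{Step 2: an inequality of Simon type.} For $n>\ell$ put
\[
\Lambda=B_n,\qquad W=B_{n+\lfloor\sqrt n\rfloor},\qquad S=W\setminus\Lambda,\qquad S_n=W\setminus B_{n-\ell}.
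\]
For $u\in B_0$ let $\Phi_{u,s}(a)=F^n_{u,s}(a1_S)$. By \eqref{eq:cut} it is uniformly within $\eps_n$ of $F^n_{u,s}$. We claim that for every partition $t_-=t_0<\dots<t_k=t_+$ and all $s_j\in[t_{j-1},t_j]$,
\begin{equation}\label{eq:simon}
\sum_{j=1}^k\big[\nu_{t_j}(\Phi_{u,s_j})-\nu_{t_{j-1}}(\Phi_{u,s_j})\big]\le z_n:=\sum_{w\in B_0}\sum_{v\in S_n}\Gamma(w,v)+\eps_n,
\end{equation}
with $\eps_n$ independent of the partition.

Couple the restrictions of $\nu_{t_0},\dots,\nu_{t_k}$ to $S$ monotonically, and extend them by zero to obtain $\xi_0\le\dots\le\xi_k$. Conditionally on these, apply Proposition \ref{prop:chain} to the chain
\[
(\xi_0,t_-),\ (\xi_0,s_1),\ (\xi_1,s_1),\ (\xi_1,s_2),\ \dots,\ (\xi_k,s_k),\ (\xi_k,t_+).
\]
Let $a^-$ and $a^+$ be its first and last configurations, and let $U(w)=\Prob(w\in D)$, with the $\xi_j$ averaged out. Then $U=0$ off $W$, and for $u\in B_0$ the left side of \eqref{eq:simon} is $U(u)$.

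Now let $u\in B_{n-\ell}$. In a boundary step at parameter $s$, the expected increments of $a_u$ and of $F^r_{u,s}$ are equal. Replacing $F^r_{u,s}$ by $f_u$ in all these steps costs at most $\sum_w\omega(u,w)U(w)$. Let $Y$ be the indicator that $D$ meets $B_\ell(u)$. If $Y=0$, no boundary step changes $f_u$. In any case these steps increase it by at most $f_u(a^+)-f_u(a^-)$ in total. Therefore
\begin{equation}\label{eq:split}
\begin{split}
U(u)\le{}&\sum_w\omega(u,w)U(w)+\E[f_u(a^+)-f_u(a^-)]\,\E Y\\
&+\Cov(f_u(a^+),Y)-\Cov(f_u(a^-),Y).
\end{split}
\end{equation}

By \eqref{eq:cut}, the laws of $a^\pm$ on $W$ are within $\eps_n$ of the marginals of $\nu_{t_\pm}$. By \eqref{eq:choice}, the second term is thus at most $\gamma|B_\ell|^{-1}\sum_{w\in B_\ell(u)}U(w)+\eps_n$.

The variable $Y$ is determined by an exploration of $a^-$ on $W$: read $S$, draw $\xi_1,\dots,\xi_k$ from their law given $\xi_0$, and run the algorithm of Proposition \ref{prop:chain}. This is valid because $a^-$ is conditionally independent of $\xi_1,\dots,\xi_k$ given $\xi_0$. The same holds for $a^+$. In both cases $v$ is read with probability at most $1_S(v)+2\sum_wq(v,w)U(w)$. If we give these algorithms an input with law $\nu_{t_\pm}$ instead, covariances and reading probabilities change by at most $\eps_n$. Lemma \ref{lem:osss} then bounds the second line of \eqref{eq:split} by
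\[
\sum_vH(u,v)\Big[1_S(v)+2\sum_wq(v,w)U(w)\Big]+\eps_n.
\]
Let $\hat U$ equal $1$ on $S_n$ and $U$ elsewhere. We have shown that $\hat U\le K\hat U+1_{S_n}+\eps_n$ on $B_{n-\ell}$, and this is trivial on the rest of $E$. Iteration gives $\hat U\le\Gamma1_{S_n}+2\eps_n$, which is \eqref{eq:simon}.

\emph{Step 3: gaining half a moment.} Put $M_p(t)=\sum_{u\in B_0}\sum_v(1+|v|)^pg_t(u,v)$, and suppose $M_p(t_\pm)<\infty$. By \eqref{eq:covbound}, $K$ has a finite $p$th moment. So does $\Gamma$, since the $p$th moment of $K^i$ is $O(i^{p+1}2^{-i})$. An edge $v$ belongs to $S_n$ for $O(\sqrt{|v|})$ values of $n$, all comparable with $|v|$. Hence
\begin{equation}\label{eq:sum}
\sum_nn^{p-1/2}z_n<\infty.
\end{equation}
Apply Lemma \ref{lem:derivative} to each term of \eqref{eq:simon}, keep only the edges with $n<|v|\le2n$, and let the mesh tend to zero. For these edges $\Cov_t(F^n_{u,t},a_v)=g_t(u,v)$, so
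\[
\int_{t_-}^{t_+}\sum_{n<|v|\le2n}g_t(u,v)\,dt\le Cz_n+\eps_n.
\]
Multiply by $n^{p-1/2}$ and sum over $n$. Each distant $v$ receives a weight comparable with $|v|^{p+1/2}$. It follows that $M_{p+1/2}$ is finite almost everywhere in $(t_-,t_+)$.

By hypothesis we can now choose new good parameters on both sides of $t_*$ at which $M_{p+1/2}$ is finite. Starting from $M_0=\chi$, after $2d$ repetitions we have good $t_-<t_*<t_+$ with $M_d(t_\pm)<\infty$. For this pair \eqref{eq:sum} gives $\liminf_nn^dz_n=0$.

\emph{Step 4: conclusion.} The increasing function $\Phi_{u,t_*}$ depends only on $B_{2n}$. Lemma \ref{lem:sprinkle} gives
\[
\mu^1_{B_{4n},t_*}(\Phi_{u,t_*})\le\nu_{t_+}(\Phi_{u,t_*})+\eps_n,\qquad
\mu^0_{B_{4n},t_*}(\Phi_{u,t_*})\ge\nu_{t_-}(\Phi_{u,t_*})-\eps_n.
\]
By \eqref{eq:simon} with $k=1$ and $s_1=t_*$, we get $\Delta_{t_*}(4n)\le z_n+\eps_n$. Lemma \ref{lem:finite} completes the proof.
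\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Proposition \ref{prop:main} shows that the stated condition is sufficient. Conversely, let $t$ be regular. By Lemma \ref{lem:finite}, $\Delta_s(n)\le Ce^{-cn}$ for all $s$ near $t$. So the regular set is open and $\nu_t=\bar\nu_t$. Each $g_s(u,v)$ is continuous at $s=t$, and is at most $\Delta_s(|u-v|-1)$ when $|u-v|\ge1$. Hence $\chi$ is finite and continuous at $t$.

By Lemmas \ref{lem:sprinkle} and \ref{lem:derivative}, almost every $t$ satisfies $\nu_t=\bar\nu_t$ and is a Lebesgue point of $\chi$ with $\chi(t)<\infty$. Proposition \ref{prop:main} applies at every such point.
\end{proof}

\section{The Dynamical Network Process}

We return to Cai's model, fix $\alpha$ and $\beta$, and write $\mu$ for $\mu_A$ on $G_N$. Distances and balls now refer to the torus, and all constants are independent of $N$. The proof of Lemma \ref{lem:model} shows that the log odds of $\mu$ are bounded and satisfy (A1) and (A2). Let $\Delta^N(r)$ be the boundary influence on the torus. The first $cN$ terms of \eqref{eq:series} do not distinguish $G_N$ from $G$ locally, so
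\begin{equation}\label{eq:torus}
|\Delta^N(r)-\Delta_t(r)|\le Ce^{-cN},\qquad r\le N/4.
\end{equation}
Moreover $\Delta^N(r)$ decreases in $r$ and vanishes for $r\ge N/2$. At a regular $t$ we therefore have $\Delta^N(r)\le Ce^{-cr}$ for all $r$.

We use the heat-bath process as an auxiliary tool. Each edge has a Poisson clock of rate one, and each ring carries a uniform mark. At a ring of $u$, we set $a_u=1$ if the mark is at most $p_u(a)=\mu(a_u=1\mid a_v,v\ne u)$, and $a_u=0$ otherwise. Common clocks and marks preserve the order of configurations. We have $c\le p_u\le1-c$, and $\osc_vp_u\le J(u,v):=Ce^{-c|u-v|}$.

Consider two copies that initially agree off a set $O$. Edges may be frozen, provided the same ones are frozen in both copies off $O$. Their disagreement probabilities satisfy $y_u(s)\le\int_0^s\sum_vJ(u,v)y_v(s')\,ds'$ for $u\notin O$. Gronwall's inequality gives
\begin{equation}\label{eq:speed}
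y_u(s)\le e^{C_0s-c_0\dist(u,O)}.
\end{equation}

We also need a conditional version. Let $Z_0\sim\mu$, let $Z'_0$ be $Z_0$ with the edge $v$ flipped, and let $D_s$ be the set where $Z_s\ne Z'_s$. After enlarging $C_0$,
\begin{equation}\label{eq:condspeed}
\Prob(u\in D_s\mid Z_{s'})\le e^{C_0s-c_0|u-v|},\qquad s\le s'.
\end{equation}
Indeed, given the clocks and the whole path of $Z$, the marks are independent and uniform on intervals of length at least $c$. So the conditional disagreement probabilities are bounded by the process $y$ which starts from $1_{\{v\}}$ and replaces $y_u$ by $c^{-1}\sum_wJ(u,w)y_w$ at each ring of $u$. This process depends only on the clocks. They are independent of $Z_{s'}$, because each update preserves $\mu$. Gronwall's inequality for $\E y$ gives \eqref{eq:condspeed}. We put $\tau=c_0/(2C_0)$.

For $B\subset E$, let $\mu_B$, $\Var_B$ and $\Ent_B$ denote expectation, variance and entropy given the edges outside $B$, where $\Ent f=\mu(f\log f)-\mu(f)\log\mu(f)$. Let
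\[
\mathcal D(\varphi)=\sum_u\mu\big[(\varphi(a^{u,1})-\varphi(a^{u,0}))^2\big].
\]
For $f\ge0$ define the random function $f_s=\mu_{\{u_k\}}\cdots\mu_{\{u_1\}}f$, where $u_1,\dots,u_k$ are the edges that ring up to time $s$. Then
\begin{equation}\label{eq:entflow}
\frac{d}{ds}\E\Ent f_s=-\E\sum_u\mu(\Ent_{\{u\}}f_s).
\end{equation}

The proof of the next proposition has the general form of the argument of Stroock and Zegarlinski \cite{SZ}, who assume strong mixing. To work with $\Delta^N$ alone we reverse time, as in Fill's sampling algorithm (\cite{Fill}).

\begin{prop}\label{prop:lsi}
If $t$ is regular, then $\Ent f\le C\mathcal D(\sqrt f)$ for all $f\ge0$ and all large $N$.
\end{prop}

\begin{proof}
\emph{Step 1: local coalescence.} Let $\rho(s)$ be the largest probability that the copies started from all ones and all zeros disagree at a given edge at time $s$. It decreases in $s$. Comparison with the processes in $B_r(u)$ whose exteriors are frozen at $1$ and at $0$ gives $\rho(s)\le\Delta^N(r)+C_re^{-c_rs}$. So $\rho(s)\to0$ uniformly in $N$. As in \cite{MO},
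\[
\rho(2s)\le|B_r|\rho(s)^2+\Delta^N(r).
\]
The first term accounts for a disagreement in $B_r(u)$ at time $s$. In its absence, both copies agree there with a stationary copy. They afterwards lie between the two processes started from that stationary copy with the exterior frozen at $0$ and at $1$. The means of these two processes at $u$ lie between $\mu^0_{B_r(u)}(a_u)$ and $\mu^1_{B_r(u)}(a_u)$, which gives the second term. Taking $r$ of order $\log(1/\rho(s))$ yields $\rho(2s)\le\rho(s)^{3/2}$ for large $s$. Hence $\rho(s)\le Ce^{-c\sqrt s}$.

Run the process in $B_{4r}(v)$ from all ones and from all zeros, with the exteriors frozen. Let $\mathcal E$ be the event that these two agree on $B_{2r}(v)$ at time $\tau r$. It depends only on the clocks and marks in $B_{4r}(v)\times[0,\tau r]$. On $\mathcal E$, all copies with no frozen edge in $B_{4r}(v)$ agree on $B_{2r}(v)$ at that time. By \eqref{eq:speed} and the bound on $\rho$, $\Prob(\mathcal E^c)\le\eps_r$.

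\emph{Step 2: variances in boxes.} We claim that for every $\varphi$ and $r\ge1$,
\begin{equation}\label{eq:boxes}
\mathcal V_r:=\sum_v\mu(\Var_{B_r(v)}\varphi)\le Cr^{d+1}\mathcal D(\varphi).
\end{equation}
Let $\varphi_v(a)$ be the mean of $\varphi$ after running the process from $a$ for time $\tau r$, with the exterior of $B_{4r}(v)$ frozen. The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give $\sum_v\mu[(\varphi-\varphi_v)^2]\le Cr^{d+1}\mathcal D(\varphi)$.

Start two such processes from a sample of $\mu$ and from its resampling in $B_r(v)$. By Step 1 and \eqref{eq:speed}, they fail to coalesce by time $\tau r$ with probability at most $\eps_r$, given any starting points. Their endpoints have law $\mu$ and agree off $B_{4r}(v)$. The Cauchy--Schwarz inequality gives $\mu(\Var_{B_r(v)}\varphi_v)\le\eps_r\,\mu(\Var_{B_{4r}(v)}\varphi)$. Thus
\[
\mathcal V_r\le Cr^{d+1}\mathcal D(\varphi)+\eps_r\mathcal V_{4r}.
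\]
For large $r$ we have $\eps_r\le4^{-d-2}$. Since $\mathcal V_r$ is increasing and bounded in $r$, iteration proves \eqref{eq:boxes}.

\emph{Step 3: coalescence given the endpoint.} Let $Z,Z',D_s$ be as in \eqref{eq:condspeed}, and put $T=2\tau r$. We claim that
\begin{equation}\label{eq:endpoint}
\Prob(D_T\ne\emptyset\mid Z_T)\le\eps_r.
\end{equation}
Given $Z_T$, the clocks and the path of $Z$ read backwards form a heat-bath process. Couple the backward processes from any two values of $Z_T$ with common clocks and marks. During $[\tau r,T]$ they create disagreements at any one edge at expected rate at most $C\rho(\tau r)$. So they agree on $B_{5r}(v)$ throughout this interval, except with probability $\eps_r$.

Given the path, a forward mark is uniform on $[0,p_u]$ or on $[p_u,1]$, according to the value it produces. When the two paths agree as above, the values of $p_u$ at each ring in $B_{4r}(v)\times[0,\tau r]$ differ by at most $Ce^{-cr}$. So the forward marks in this region can also be coupled to agree, except with probability $\eps_r$. Thus $\Prob(\mathcal E^c\mid Z_T)$ varies by at most $\eps_r$, and so it is at most $\eps_r$ everywhere. On $\mathcal E\cap\{D_{\tau r}\subset B_{2r}(v)\}$ the copies have coalesced. Now \eqref{eq:endpoint} follows from \eqref{eq:condspeed}.

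\emph{Step 4: conclusion.} Put $\varphi=\sqrt f$ and $\Psi(s)=\sum_v\E(\varphi(Z_s)-\varphi(Z'_s))^2$, where $v$ is the flipped edge. Let $\mathcal E_j$ be the event that $D_s\ne\emptyset$ and $j$ is the least positive integer with $D_s\subset B_j(v)$. Let $w_j(s)$ be the maximum of $\Prob(\mathcal E_j\mid Z_s)$ over $v$ and $Z_s$. On $\mathcal E_j$ the function $\mu_{B_j(v)}\varphi$ has the same value at $Z_s$ and $Z'_s$. The law of $Z'_0$ is at most $C\mu$, so the two copies can be exchanged at the cost of a constant. By \eqref{eq:boxes},
\[
\Psi(s)\le C\sum_jw_j(s)\mathcal V_j\le C\sum_jw_j(s)j^{d+1}\mathcal D(\varphi).
\]
We have $w_j(s)\le Ce^{C_0s-cj}$ by \eqref{eq:condspeed}, and $w_j(T)\le\eps_r$ by \eqref{eq:endpoint}. For a large fixed $r$ it follows that $\Psi(T)\le\mathcal D(\varphi)/2$, and $\Psi(s)\le C\mathcal D(\varphi)$ for $s\le T$.

The value $f_s(a)$ is the mean of $f$ after updating $u_k,\dots,u_1$ from $a$. Reversing the order of the rings preserves their law. The triangle inequality in $L^2$ therefore gives $\E\mathcal D(\sqrt{f_s})\le\Psi(s)$. Since $s\mapsto f_s$ is a Markov process, $\E\mathcal D(\sqrt{f_s})\le C2^{-s/T}\mathcal D(\varphi)$ for all $s$. In particular $\E\Ent f_s\to0$ on each fixed torus. The two-point logarithmic Sobolev inequality bounds the sum in \eqref{eq:entflow} by $C\mathcal D(\sqrt{f_s})$. Integrating over $s$ proves the proposition.
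\end{proof}

\begin{prop}\label{prop:gauss}
The conclusion of Proposition \ref{prop:lsi} implies condition (c) of Theorem \ref{thm:cai}.
\end{prop}

\begin{proof}
Put $\sigma=1/(2\alpha+2\beta\theta)$, so that $2\sigma I\le\Sigma(a)\le\alpha^{-1}I$. Let
\[
\eta_a=N(0,\Sigma(a)-\sigma I),\qquad\eta=\sum_a\mu(a)\eta_a.
\]
Then $\mu_X=\eta*N(0,\sigma I)$. We first prove that, for smooth $\varphi$,
\begin{equation}\label{eq:etalsi}
\Ent_\eta\varphi^2\le C_1\,\eta(|\nabla\varphi|^2).
\end{equation}
With $f(a)=\eta_a(\varphi^2)$, the left side is $\sum_a\mu(a)\Ent_{\eta_a}\varphi^2+\Ent f$. The Gaussian logarithmic Sobolev inequality bounds the first term. It remains to bound $\mathcal D(\sqrt f)$.

Let $a_u=0$ and $a'=a^{u,1}$. By the rank one update formula, $\Sigma(a)-\Sigma(a')$ is a positive multiple of $\Sigma(a)b_ub_u^T\Sigma(a)$. Let $w$ be the multiple of $\Sigma(a)b_u$ with $w^T(\Sigma(a')-\sigma I)^{-1}w=1$. Then $\eta_{a'}$ and $\eta_a$ are the laws of
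\[
Y+\zeta w\qquad\text{and}\qquad Y+\lambda\zeta w,
\]
where $Y$ is a degenerate Gaussian vector, $\zeta$ is an independent standard normal variable, and $\lambda\ge1$. The bounds on $\Sigma$ show that $\lambda$ and the normalizing multiple are at most $C$.

Condition on $Y$, and compare both $\varphi(Y+\zeta w)$ and $\varphi(Y+\lambda\zeta w)$ with the conditional mean of the latter. The density of $\zeta$ is at most $\lambda$ times that of $\lambda\zeta$. The one-dimensional Gaussian Poincar\'e inequality thus gives
\[
\big(\sqrt{f(a)}-\sqrt{f(a')}\big)^2\le\E\big(\varphi(Y+\lambda\zeta w)-\varphi(Y+\zeta w)\big)^2\le C\eta_a\big[(b_u^T\Sigma(a)\nabla\varphi)^2\big].
\]
Since $\mu(a')\le C\mu(a)$ and $\sum_u(b_u^Tz)^2\le\theta|z|^2$, summing proves \eqref{eq:etalsi}.

The rest is the argument of \cite{CCSW}. Let $\eta'=\sum_a\pi(a)\eta_a$, and let $k(s)$ be the relative entropy of $\eta'*N(0,sI)$ with respect to $\eta*N(0,sI)$. Both are finite mixtures of nondegenerate Gaussians, and $-2k'(s)$ is their relative Fisher information. Logarithmic Sobolev constants add under convolution, so $\eta*N(0,sI)$ satisfies \eqref{eq:etalsi} with constant $C_1+2s$. Hence $k'(s)\le-2k(s)/(C_1+2s)$, and
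\[
k(\sigma)\le\frac{C_1}{C_1+2\sigma}\,k(0)\le\frac{C_1}{C_1+2\sigma}\KL(\pi\,\|\,\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cai}]
By Lemma \ref{lem:model} and Theorem \ref{thm:general}, (a) and (b) are equivalent and hold on an open set of full measure. Propositions \ref{prop:lsi} and \ref{prop:gauss} show that (a) implies (c).

Assume (c). If $\pi=f\mu$, the corresponding attributes have density $\E[f(A)\mid X]$ with respect to $\mu_X$. The edges are independent given $X$, so entropy tensorizes, and
\[
(1-\kappa)\Ent f\le\E\Ent(f\mid X)\le\sum_u\E\Ent(f\mid X,\,A_v,v\ne u)\le\sum_u\mu(\Ent_{\{u\}}f).
\]
By \eqref{eq:entflow} and convexity, the relative entropy of the heat-bath process decays at rate $1-\kappa$. Initially it is at most $\max_a\log(1/\mu(a))\le CN^d$. Pinsker's inequality gives $\rho(s)\le CN^{d/2}e^{-cs}$. Take $r=\lfloor N/4\rfloor$. Monotonicity and \eqref{eq:speed} yield
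\[
\Delta^N(r)\le\rho(\tau r)+2e^{-c_0r/2}\le Ce^{-cN},
\]
and (a) follows from \eqref{eq:torus}.

Finally, under (c) each attribute update multiplies the relative entropy by at most $\kappa$, and an edge update cannot increase it. The pair $(A^{(k)},X^{(k)})$ has the same relative entropy as $A^{(k)}$, which is thus at most $CN^d\kappa^k$. Pinsker's inequality gives the stated bound.
\end{proof}

Two questions remain open here. We have shown that the critical set is closed and null, but not that it is finite. We have also shown that the susceptibility is infinite or discontinuous at every critical point with a unique limit, but not that it is unbounded near such a point.

\end{document}
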